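# High Frequency Bandits with Irregularly Changing Rewards: Minimax Regret under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Motivating Applications
3. Preliminary Work
4. The Dynamic Model
   - 4.1 A General Regret Bound
   - 4.2 Choice of the Profile
   - 4.3 The Lower Bound
   - 4.4 Ties and Limitations

## 1 Introduction

An agent in a bandit problem repeatedly picks one of $M$ machines and sees a noisy reward from that machine alone. When expected rewards are fixed, the cost of learning grows logarithmically with the number of plays (Lai and Robbins, 1985). When they change, machines that once looked inferior must be revisited. The cost of doing so depends on how fast the expectations can move and on how long they stay close together.

Sadler (2009) studied both effects for two machines sampled $N$ times over $[0,1]$. He assumed Hölder continuous expectations with exponent $\beta\le1$, and a margin condition: the machines are within $\delta$ of each other for a time of order at most $\delta^\alpha$. Adapting the method of Rigollet and Zeevi (2010), his Theorem 5 bounds the regret by a multiple of

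$$N\,(N/\ln N)^{-\beta(1+\min(\alpha,1))/(2\beta+1)} .$$

Later work has mostly followed two lines. The first keeps a uniform limit on the speed of change. Combes and Proutiere (2014) and Fiandri et al. (2024) analyze sliding windows under Lipschitz drift and margin-type conditions. Slivkins (2014) and Krishnamurthy and Gopalan (2021) give instance-dependent bounds for such drift. Jia et al. (2023) and Suk (2024) treat Hölder classes without a margin condition. With random covariates in place of time, Perchet and Rigollet (2013) obtain the exponent $1-\beta(1+\alpha)/(2\beta+1)$ in dimension one.

The second line allows irregular change but has no margin condition. Besbes et al. (2014) found the rate $(MV)^{1/3}N^{2/3}$, up to logarithms, for total variation $V$. Suk and Kpotufe (2022) refine this to a sum over the phases between significant changes. Their bound carries logarithmic factors and is never below $\sqrt{MN}$.

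We remove the Hölder assumption from Sadler's theorem and require smoothness $\beta$ only on average, in an $L^p$ sense. For every $p\ge1/\beta$, and every $\alpha$ that allows the best machine to change, Theorem 4 determines the minimax regret up to constants. The constants do not depend on $N$, on $M$, or on the smoothness radius $L$. For fixed $M$ and $L$, some cases are:

| Regularity | Small $\alpha$ | Critical $\alpha$ | Large $\alpha$ |
|---|---|---|---|
| Bounded variation | $N^{2/(3+\alpha)}$ | $\sqrt{N\ln N}$ at $\alpha=1$ | $\sqrt N$ |
| Finite $1/\beta$-variation | $N^{(1+\beta)/(1+2\beta+\alpha\beta)}$ | $\sqrt{N\ln N}$ at $\alpha=1/\beta$ | $\sqrt N$ |
| Derivative in $L^2$ | $N^{(4-\alpha)/(6+\alpha)}$ | $N^{1/3}(\ln N)^{2/3}$ at $\alpha=3/2$ | $N^{(3-\alpha)/(6-\alpha)}$ for $\alpha<2$ |
| Hölder ($p=\infty$) | $N^{1-\beta(1+\alpha)/(2\beta+1)}$ | does not occur | does not occur |

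The last row is what the covariate theory suggests, and we include it for comparison with Sadler's bound. Our contribution is the range $p<\infty$. To our knowledge its rates under a margin condition, the change of regime, and the logarithm at the boundary are new. The weaker assumption can come with a stronger conclusion. For $\beta=1/3$ and $\alpha=3$, Sadler's bound exceeds $N^{3/5}$, while ours is $\sqrt{N\ln N}$ for a larger class that allows infinitely many jumps.

Chapter 2 motivates the weaker assumption. Chapter 3 introduces the policy and studies a single round. Chapter 4 states the main theorem and proves both bounds.

## 2 Motivating Applications

**Market learning.** Demand for a security may be calm for most of a day and then move in bursts or jumps. A Hölder constant must accommodate the worst burst, and it is infinite if there is a jump. An $L^p$ condition charges each burst according to its size and duration.

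**Non-uniform arrivals.** Suppose the $n$th customer arrives at time $\phi(n/N)$, where $\phi:[0,1]\to[0,1]$ is nondecreasing. Even if an expectation $f$ is Hölder in clock time, $f\circ\phi$ need not be continuous. It always has finite $1/\beta$-variation, however. Our upper bound therefore applies with no lower bound on the arrival intensity, provided the margin condition holds for the time-changed expectations.

## 3 Preliminary Work

In round $n=1,\dots,N$, machine $i$ yields a reward in $[0,1]$ with expectation $f_i(n/N)$, independently of the past. The functions $f_i:[0,1]\to[0,1]$ are fixed and unknown. Let $\Delta_i=\max_jf_j-f_i$. Let $\Delta$ be the difference between the two largest expectations, so $\Delta=0$ when the best machine is tied. The regret is $\sum_nE\,\Delta_{I_n}(n/N)$, where $I_n$ is the machine played. We write $T=N/M$ and assume $M\ge2$ and $T\ge2$.

Our policy is specified by a *profile*: a function $b:(0,\infty)\to(0,\infty)$ such that, for some $Q\ge1$,

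$$y/y'\le b(y)/b(y')\le(y/y')^Q\qquad\text{for } y\ge y'. \tag{1}$$

Informally, $b(y)$ is the regret we accept before noticing that a machine trailing by $y$ has taken the lead. Define $\epsilon$ by $\epsilon\, b(\epsilon)=M$, and assume $\epsilon\le1$. For $0<u\le1$, let $\theta(u)$ solve $\theta\, b(\theta)=\max(M,1/u)$. Put

$$d(u)=\min(\theta(u),8),\qquad \psi(\delta)=\frac{M}{b(\max(\delta,\epsilon))}.$$

By (1), $\theta$ and $d$ are nonincreasing and equal $\epsilon$ on $[1/M,1]$. The functions $u\theta(u)^2$, $ud(u)^2$ and $ud(u)$ are nondecreasing. Also $b(y)\ge y$ for $y\ge\epsilon$, and

$$\epsilon\ge\psi(\delta)\ge\epsilon\,\big(\epsilon/\max(\delta,\epsilon)\big)^Q. \tag{2}$$

> **Profile Policy**
>
> - Start with probabilities $x_i=1/M$.
> - In each round, play $I$ drawn from $x$ and observe the reward $Y$.
> - Set $d_i=d(x_i)$, $\ \hat\ell_i=(1-Y)\mathbf 1\{I=i\}/x_i$, and $\pi_i=x_i^2d_i/\sum_jx_j^2d_j$.
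> - Set $v_i=(\hat\ell_i-d_i)-\sum_j\pi_j(\hat\ell_j-d_j)$.
> - Replace $x_i$ by $x_i^+=x_i(1-\xi_i)$, where $\xi_i=\eta\,x_id_iv_i$.

The step size $\eta\le1/144$ is a sufficiently small constant depending only on $Q$. Constants $C,c$ may change from line to line and may depend on $Q$. We write $x(n)$ for the distribution used in round $n$.

The update is a linearized mirror descent step with biased losses, of the kind studied by Zimmert and Marinov (2024). Here the bonus $d_i$ and the step adjust to each machine's current probability and do not decay with time. Lemma 2 uses the self-bounding idea of Wei and Luo (2018) and Zimmert and Seldin (2021).

In one-round statements, $E$ is conditional on the past and gaps are evaluated at the current time.

**Lemma 1.** *For every $i$,*

$$|v_i|\le 9/x_i,\qquad Ev_i^2\le264(1-x_i)/x_i,\qquad Ev_i\le\Delta_i+2\epsilon-d_i .$$

*In particular $|\xi_i|\le1/2$, and $x^+$ is a positive probability vector.*

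*Proof.* Let $\bar x=\max_jx_j$. We have $x_jd_j\le\epsilon\max(x_j,1/M)\le\epsilon\bar x$ and $d_j\ge\epsilon$. Hence $\pi_j\le x_j/\bar x$, and

$$\bar d:=\sum_j\pi_jd_j\le\frac{\epsilon^2(\sum_jx_j^2+1/M)}{\epsilon\sum_jx_j^2}\le2\epsilon .$$

Since $Ev_i=\sum_j\pi_jf_j-f_i-d_i+\bar d$, the third bound follows.

Let $z_i=\hat\ell_i-\sum_j\pi_j\hat\ell_j$. Then $|z_i|\le1/x_i$ and

$$Ez_i^2\le\frac{(1-\pi_i)^2}{x_i}+\sum_{j\ne i}\frac{\pi_j^2}{x_j}\le\frac{2(1-\pi_i)}{x_i}.$$

Also $|d_i-\bar d|\le8(1-\pi_i)$. Considering $x_i\ge1/2$ and $x_i<1/2$ separately shows that $1-\pi_i\le2(1-x_i)$. The first two bounds follow. Finally, $\sum_ix_i^2d_iv_i=0$, so the update preserves total mass. ∎

Define the potentials

$$Z(u)=\int_u^1\frac{dz}{\eta z^2d(z)},\qquad H(u)=\int_{1/M}^u\frac{dz}{\eta z\,d(z)},\qquad W_k(x)=Z(x_k)+\sum_iH(x_i).$$

**Lemma 2.** *For every machine $k$,*

$$\tfrac12\sum_ix_i\Delta_i\le W_k(x)-EW_k(x^+)+2\Delta_k+C\psi(\Delta). \tag{3}$$

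*Moreover $0\le Z(u)\le2/(\eta\,u\,d(u))$. For $n\le N+1$, the unconditional expectation of $\sum_iH(x_i(n))$ is at most $CM(1/\epsilon+\ln T)$ in absolute value.*

*Proof.* Between $x_i$ and $x_i^+$, both $u$ and $d(u)$ vary by a factor $1+O(|\xi_i|)$. So, with an absolute constant $C'$,

$$Z(x_k^+)-Z(x_k)\le v_k+C'\eta x_kd_kv_k^2,\qquad H(x_i^+)-H(x_i)\le-x_iv_i+C'\eta x_i^2d_iv_i^2 .$$

The linear terms have total expectation

$$\Delta_k-\sum_ix_i\Delta_i-(1-x_k)d_k+\sum_{i\ne k}x_id_i .$$

By Lemma 1, for small $\eta$ the quadratic terms have total expectation at most $(1-x_k)d_k+\sum_{i\ne k}x_id_i$. To prove (3) it therefore suffices to show

$$2\sum_{i\ne k}x_id_i\le\tfrac12\sum_ix_i\Delta_i+\Delta_k+C\psi(\Delta).$$

If $\Delta\le4\epsilon$, this follows from $\sum_ix_id_i\le2\epsilon$ and (2). Suppose $\Delta>4\epsilon$.

- The best machine, if different from $k$, contributes at most $2\epsilon\le\Delta_k$.
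- An inferior machine with $d_i\le\Delta_i/4$ contributes at most $x_i\Delta_i/2$.
- Any other machine has $\theta(x_i)>\Delta/4>\epsilon$, so $x_id_i\le1/b(\theta(x_i))\le4^Q\psi(\Delta)/M$.

This proves (3). The bound on $Z$ follows from $d(z)\ge d(u)\sqrt{u/z}$ for $z\ge u$.

Since $\theta(z)\ge\epsilon(Mz)^{-1/(1+Q)}$ for $z\le1/M$, we have

$$-C/\epsilon-C\ln\big(1+1/(Mu)\big)\le H(u)\le Mu/(\eta\epsilon).$$

Lemma 1 gives $E[1/x_i^+]\le(1+E\xi_i+2E\xi_i^2)/x_i\le1/x_i+C$. Thus $1/(Mx_i(n))$ has expectation at most $CT$, and Jensen's inequality finishes the proof. ∎

## 4 The Dynamic Model

Only differences between machines need to be regular. Put

$$\omega(t',t)=\max_{i,j}\big|(f_i-f_j)(t)-(f_i-f_j)(t')\big|\le2 .$$

Each $\Delta_i$, and also $\Delta$, changes by at most $\omega(t',t)$ between $t'$ and $t$. Fix $0<\beta\le1$, $\ 1/\beta\le p\le\infty$ and $\alpha>0$, and set

$$s=\beta-1/p .$$

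**Variation condition.** For all $0\le t_0<\dots<t_k\le1$,

$$\Big(\sum_j\Big[\frac{\omega(t_{j-1},t_j)}{(t_j-t_{j-1})^s}\Big]^p\Big)^{1/p}\le L,$$

where the left side is a maximum if $p=\infty$.

This is a variation in the sense of Riesz. It is Hölder continuity when $p=\infty$ and finite $p$-variation when $p=1/\beta$. For $\beta=1$ and two machines, it is an $L^p$ bound on $(f_1-f_2)'$ if $p>1$ and a total variation bound if $p=1$. For fixed $\beta$, it weakens as $p$ decreases.

**Margin condition.** There is a set $\mathcal E$, a possibly empty union of at most $C_0$ intervals, on which all the $f_i$ agree, such that

$$\lambda\{t\notin\mathcal E:\Delta(t)\le\delta\}\le C_0\delta^\alpha\qquad\text{for all }\delta>0 .$$

Here $\lambda$ is Lebesgue measure. For two machines this is Sadler's condition, together with the finiteness of the number of tie intervals that his proof uses. The next proposition extends his Proposition 3 and identifies the relevant values of $\alpha$.

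**Proposition 3.** *If both conditions hold and no machine is optimal throughout $[0,1]$, then*

$$\alpha s<1,\qquad\text{or}\qquad p=\infty\ \text{ and }\ \alpha\beta=1. \tag{4}$$

*Proof.* We may assume $s>0$, so the differences $f_i-f_j$ are continuous. Then $\Delta$ has a zero $t^*$ adjacent to an interval outside $\mathcal E$, say on its right. Let $L_h$ be the least constant in the variation condition on $[t^*,t^*+h]$. There $\Delta\le L_hh^s$, so $h\le C_0L_h^\alpha h^{\alpha s}$ for small $h$. Hence $\alpha s\le1$.

If $\alpha s=1$, then $L_h$ is bounded below. By continuity, each $[t^*,t^*+h]$ then contains a closed interval avoiding $t^*$ whose constant is bounded below. This yields infinitely many disjoint such intervals, which is impossible for $p<\infty$. ∎

Write $\zeta=L(M/N)^\beta$ and $\tau=\beta/(\beta+1/p)\in[1/2,1]$, and define

$$R^*=\begin{cases}N\,\zeta^{\frac{1+\alpha}{1+2\beta+\alpha/p}}&\text{if }\alpha\beta<1+s,\\[6pt] N\,\big(\zeta^{1/\beta}\ln(1/\zeta)\big)^{\tau}&\text{if }\alpha\beta=1+s,\\[6pt] \min\Big\{N\zeta^{\tau/\beta},\ \sqrt{MN}\,\big(L^2(M/N)^s\big)^{\frac{\alpha}{4+4s-2\alpha s}}\Big\}&\text{if }\alpha\beta>1+s.\end{cases}$$

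**Theorem 4.** *Assume (4). There are positive constants $c_0,c,C_*$ depending only on $(\alpha,\beta,p)$, and $C$ depending also on $C_0$, such that the following hold whenever $M\ge2$, $L\ge1$ and $\zeta\le c_0$.*

*(a) With the profile of section 4.2, the Profile Policy has regret at most $CR^*$ on every problem satisfying the variation and margin conditions.*

*(b) If $C_0\ge C_*$, every policy has regret at least $cR^*$ on some such problem.*

For example, a total variation budget $V\ge1$ with $\alpha=1$ gives minimax regret of order $\sqrt{VMN\ln(N/(VM))}$.

When $\alpha\beta<1+s$, the hardest problems have many small reversals of the best machine. When $\alpha\beta>1+s$, they have fewer, larger reversals hidden at unknown times. At equality, logarithmically many scales contribute equally. The picture resembles the dense and sparse zones of wavelet estimation (Donoho et al., 1996).

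### 4.1 A General Regret Bound

We first bound the regret for an arbitrary profile. Square brackets denote evaluation at rounds, as in $\Delta_i[n]=\Delta_i(n/N)$. Fix an optimal machine $i^*(n)$ for each round, and let $x_n^*=x_{i^*(n)}(n)$. Put $m=\lceil Q(Q+2)\rceil$ and

$$\sigma(n,y)=\max_{1\le n'<n}\ \min\Big\{1,\ \frac{\omega[n',n]}{y},\ \frac{b(y)}{y\,(n-n')}\Big\},$$

with $\sigma(1,y)=0$. This quantity is near one when the expectations have just moved by $y$ within about $b(y)/y$ rounds. The next lemma says that the best machine is unlikely to be neglected unless such a change has occurred.

**Lemma 5.** *For every $n$ and $y\ge\epsilon$,*

$$P\big(\theta(x_n^*)\ge y\big)\le C(\epsilon/y)^m+C\sum_{l\ge0}(l+1)^m\,\sigma(n,2^ly)^m .$$

*Proof.* We may assume $y>\epsilon$. Let $i=i^*(n)$, $\ g_j=\Delta_i[j]+2\epsilon\le3$, and $\nu(u)=ud(u)^2$. For $|\xi|\le1/2$ we have $(1-\xi)^{-m-1}\le1+(m+1)\xi+C_m\xi^2$. So for small $\eta$, Lemma 1 gives, in round $j$ with $x=x_i(j)$,

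$$E(x^+)^{-m-1}\le x^{-m-1}\Big[1-\tfrac{(m+1)\eta}{4}\nu(x)+(m+1)\eta\,x\,d(x)\big(g_j-\tfrac12d(x)\big)_+\Big]. \tag{5}$$

Define a barrier backwards in time by

$$u_n=\frac1{y\,b(y)},\qquad u_j=u_{j+1}e^{-\eta\nu(u_{j+1})/8}.$$

All $u_j\le1/M$, so $\nu(u_j)\le1$ and $\nu(u_{j+1})\le2\nu(u_j)$. Let $V_j=\min\{1,(u_j/x_i(j))^{m+1}\}$. On the event in the lemma, $V_n=1$. We claim that, given the past,

$$EV_{j+1}\le V_j+C\,u_j\,g_j^2\,\big(g_j/\theta(u_j)\big)^{2m}. \tag{6}$$

If $x\le u_j$, then $V_j=1$ and (6) is immediate. Otherwise $\nu(x)\ge\nu(u_j)$, so the negative term in (5) offsets the factor $(u_{j+1}/u_j)^{m+1}\le e^{(m+1)\eta\nu(u_j)/4}$. The last term in (5) is at most $Cxg_j^2$, and it vanishes unless $d(x)<2g_j\le6$. In that case $d(x)=\theta(x)$, and

$$u_j/x\le(\theta(x)/\theta(u_j))^2\le(2g_j/\theta(u_j))^2 .$$

This proves (6). The same monotonicity gives $V_1\le(Mu_n)^m\le(\epsilon/y)^{2m}$.

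Let $y_l=2^ly$ and $U_l=1/(y_lb(y_l))$. Let *stage $l$* consist of the rounds $j<n$ with $y_l\le\theta(u_j)<2y_l$. Within it, $2^{-1-Q}U_l\le u_j\le U_l$, and each step changes $\ln u_j$ by at least $c\,\nu(U_l)$. So the stage has at most $C/\nu(U_l)$ rounds. Since $\nu(U_l)$ is nonincreasing in $l$, these rounds satisfy

$$n-j\le\frac{C(l+1)}{\nu(U_l)}\le C(l+1)\max(1,y_l)^2\,\frac{b(y_l)}{y_l}. \tag{7}$$

Let $\bar g_l$ be the largest $g_j$ in a nonempty stage $l$. If $\bar g_l\le y_l$, then $\bar g_l\le d(U_l)$, and the error terms of (6) over the stage sum to at most $C(\bar g_l/y_l)^{2m}$. Therefore

$$P\big(\theta(x^*_n)\ge y\big)\le(\epsilon/y)^{2m}+C\sum_l\min(1,\bar g_l/y_l)^{2m},$$

the inequality being trivial if some $\bar g_l>y_l$.

Since $\Delta_i[n]=0$, we have $\bar g_l\le2\epsilon+\omega[j,n]$ for some $j$ in stage $l$. Put $r=\min(1,\omega[j,n]/y_l)$, so that $r\le2/\max(1,y_l)$. By (7), $\sigma(n,y_l)\ge c\,r^2/(l+1)$. Hence

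$$\min(1,\bar g_l/y_l)^{2m}\le C(\epsilon/y_l)^{2m}+C(l+1)^m\sigma(n,y_l)^m .$$

Summing over $l$ completes the proof. ∎

For $0<\rho\le1$, a *$\rho$-move* is an interval $[t',t]$ together with a level $y$ such that

$$y>\epsilon\rho^{-Q},\qquad\omega(t',t)\ge\rho y,\qquad N(t-t')\le\frac{b(y)}{\rho y}.$$

**Theorem 6.** *Suppose that, for every $\rho$, every family of $\rho$-moves with non-overlapping intervals satisfies $\sum b(y)\le K\rho^{-Q}$. Then the Profile Policy has regret at most*

$$C\Big(K+N\int_{[0,1]\setminus\mathcal E}\psi(\Delta(t))\,dt+\frac M\epsilon+M\ln T\Big),$$

*where $C$ depends only on $Q$ and $C_0$.*

*Proof.* Rounds in $\mathcal E$ cost nothing. The others form at most $C_0+1$ runs of consecutive rounds. Attach to each run the preceding round, if there is one. Each run then begins either at round 1 or at a complete tie, so it begins with an optimal machine of probability at least $1/M$. Let $\Psi$ be the sum of $\psi(\Delta[n])$ over all runs.

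*Step 1: a random comparator.* We divide each run into phases by a rent-or-buy rule. The first phase uses the machine just described as its comparator. In a phase begun at $n_0$ with comparator $k$, let

$$B_n=\sum_{j=n_0}^{n-1}\Delta_k[j].$$

At the first $n>n_0$ with $Z(x_n^*)\le B_n$, a new phase begins with comparator $i^*(n)$.

The comparator $k_n$ of round $n$ is determined by the past, so we may sum (3) with $k=k_n$. A change of comparator raises the potential by at most $Z(x_n^*)\le B_n$. At the start of a run, $Z(x_k)\le2M/(\eta\epsilon)$. Writing $B=\sum_n\Delta_{k_n}[n]$, Lemma 2 gives

$$\text{regret}\le6\,EB+C\Psi+CM(1/\epsilon+\ln T). \tag{8}$$

Put $\rho_0=\eta/5$. Call round $n$ *fast* if $\Delta_{k_n}[n]>\max(\theta(x^*_n),\epsilon\rho_0^{-Q})$, and *slow* otherwise.

*Step 2: fast rounds.* Let $n$ be the last fast round of a phase, and let $y=\Delta_k[n]\le1$. Since $\Delta_k[n_0]=0$, we have $n>n_0$. No new phase began at $n$, so

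$$B_n<Z(x_n^*)\le2b(\theta(x_n^*))/\eta\le2b(y)/\eta .$$

Let $n'$ be the last round of the phase before $n$ with $\Delta_k[n']\le y/2$. Then

$$n-n'\le1+2B_n/y\le b(y)/(\rho_0y),\qquad\omega[n',n]\ge y/2 .$$

Thus $[n'/N,n/N]$ with level $y$ is a $\rho_0$-move. The phase contributes at most $B_n+y\le3b(y)/\eta$ to $B$ up to and including round $n$. Moves from different phases are disjoint, so fast rounds contribute at most $CK$ to $B$.

*Step 3: slow rounds.* Let $\mathcal D=\{\epsilon,2\epsilon,4\epsilon,\dots\}$, and let $\mathcal D_n$ be the set of its elements that are at least $\Delta[n]/2$. A nonzero $\Delta_{k_n}[n]$ is at least $\Delta[n]$. By (2), a slow round therefore contributes at most

$$C\psi(\Delta[n])+\sum_{y\in\mathcal D_n}2y\,\mathbf 1\{\theta(x_n^*)\ge y\}.$$

Also by (2), $\sum_{y\in\mathcal D_n}y(\epsilon/y)^{Q+1}\le C\psi(\Delta[n])$. Applying Lemma 5 and collecting the terms with the same value of $2^ly$, we bound the expected contribution by

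$$C\psi(\Delta[n])+C\sum_{y\in\mathcal D_n}y\,\sigma(n,y)^m .$$

Terms with $\sigma(n,y)\le2(\epsilon/y)^{1/Q}$ total at most $C\psi(\Delta[n])$, because $m/Q\ge Q+1$.

For the other terms, let $\rho$ range over $1,\frac12,\frac14,\dots$. Let $Y_\rho(n)$ be the largest $y\in\mathcal D$ with $y>\epsilon\rho^{-Q}$ and $\sigma(n,y)\ge\rho$, or zero if there is none. A remaining term with $\rho\le\sigma(n,y)<2\rho$ has $y\le Y_\rho(n)$. So these terms total at most $C\sum_\rho\rho^mY_\rho(n)$.

We bound $\sum_nY_\rho(n)$ by a Vitali covering argument. Select a round maximizing $y=Y_\rho(n)>0$, delete all rounds within distance $b(y)/(\rho y)$ of it, and repeat. Each selected round is the right endpoint of a $\rho$-move of level $y$. These moves are disjoint because $b(y)/y$ is nondecreasing. The rounds deleted at one selection contribute at most $3b(y)/\rho$. Hence

$$\sum_nY_\rho(n)\le3K\rho^{-Q-1}.$$

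Since $m\ge Q+2$, the sum over $\rho$ converges. Together with Step 2, this gives $EB\le C(K+\Psi)$.

*Step 4: passage to the integral.* Associate to round $n$ the cell $[(n-1)/N,n/N]$. Only $O(C_0)$ rounds in the runs have cells meeting $\mathcal E$, and each adds at most $\epsilon$ to $\Psi$.

If a cell contains $t$ with $y=\omega(t,n/N)>\epsilon$, then $[t,n/N]$ with level $y$ is a $1$-move. As $\psi\le\epsilon\le b(y)$, such rounds add at most $K$ in total.

On every other cell, $\psi(\Delta[n])\le2^Q\psi(\Delta(t))$ throughout, by (1). Substituting these bounds into (8) proves the theorem. ∎

### 4.2 Choice of the Profile

From now on constants may depend on $(\alpha,\beta,p)$, and $\asymp$ means equality up to such constants. We take $c_0\le1/e$, which ensures $T\ge2$. Define

$$q=\frac{1+s}\beta,\qquad R(y)=N\big(\zeta^{1/\beta}y^{\alpha-q}\big)^\tau,\qquad\Gamma=\ln(1/\zeta),$$

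$$y_0=\zeta^{\frac1{1+2\beta+\alpha/p}},\qquad\bar y=(L^2T^{-s})^{\frac1{2+2s-\alpha s}},\qquad y_1=\min(1,\bar y).$$

Comparing exponents gives the identities

$$R(y)=Ny^{1+\alpha}(y_0/y)^{e_0},\qquad R(y)^2=MNy^\alpha(\bar y/y)^{e_1}, \tag{9}$$

where $e_0=\frac\tau\beta(1+2\beta+\alpha/p)$ and $e_1=\frac\tau\beta(2+2s-\alpha s)$ are positive. Thus $R^*$ equals $R(y_0)$ if $\alpha<q$, equals $R(y_0)\Gamma^\tau$ if $\alpha=q$, and equals $R(y_1)$ if $\alpha>q$.

Taking $y=y_0$ in (9) and using $T\ge\zeta^{-1/\beta}$, we get

$$(\bar y/y_0)^{e_1}=Ty_0^{2+\alpha}\ge y_0^{-(1-\alpha s)/\beta}\ge1. \tag{10}$$

Hence $y_0\le y_1$, and $\ln(y_1/y_0)\asymp\Gamma$ when $\alpha s<1$. Also $R^*\ge Ny_0^{1+\alpha}\ge MT^{1/(2+\alpha)}$, so $M\ln T\le CR^*$.

*Proof of Theorem 4(a).* The margin condition bounds the integral term of Theorem 6 by a multiple of

$$S=\sum_{y\in\mathcal D}\frac{MNy^\alpha}{b(y)} .$$

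We must choose $b$ so that $S$, $M/\epsilon$ and $K$ are all $O(R^*)$.

**The case $p=\infty$.** Take $b(y)=(M/y_0)(y/y_0)^{1/\beta+1/2}$ and $Q=2+2/\beta$. Then $\epsilon=y_0$. Since $\alpha\le1/\beta$, we have $S\le CNy_0^{1+\alpha}=CR^*$, and (10) gives $M/\epsilon\le R^*$. A $\rho$-move would satisfy

$$\rho y\le L\Big(\frac{b(y)}{N\rho y}\Big)^\beta=\rho^{-\beta}\,y\,(\epsilon/y)^{\beta/2}.$$

This forces $y\le\epsilon\rho^{-Q}$. So there are no moves, and we may take $K=0$.

**The case $p<\infty$.** Start from

$$b_0(y)=N\,(R^*/N)^{1/(\beta p)}L^{-1/\beta}\,y^q .$$

Here $q\ge1$. With $w(y)=b_0(y)/(Ny)$, substitution gives

$$b_0(y)=R^*\Big(\frac{y}{L\,w(y)^s}\Big)^p,\qquad X(y):=\frac{MNy^\alpha}{b_0(y)}=R^*\Big(\frac{R(y)}{R^*}\Big)^{1/\tau}. \tag{11}$$

By (9) and (11),

$$y_0b_0(y_0)=M\big(R^*/R(y_0)\big)^{1/\tau-1}\ge M. \tag{12}$$

If $\alpha<q$, take $b=b_0$. Then $\epsilon=y_0$, the geometric series $S$ is at most $CX(y_0)=CR^*$, and $M/\epsilon\le R^*$ by (10).

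If $\alpha\ge q$, let $y_2$ be the largest $y\le1$ with $b_0(y)\le R^*$, and take

$$b(y)=b_0(y)\max(1,y/y_2)^{\alpha+1/2-q}.$$

By (9) and (11),

$$b_0(y_1)\le\frac{R(y_1)^2}{X(y_1)}=R^*\Big(\frac{R(y_1)}{R^*}\Big)^{2-1/\tau}\le R^*. \tag{13}$$

So $\epsilon\le y_0\le y_1\le y_2$ and $M/\epsilon=b(\epsilon)\le R^*$. The terms of $S$ with $y>y_2$ total at most $CX(y_2)$. The other terms are $X(y)$, and there are two possibilities.

- If $\alpha>q$, then either $y_1=1$ or equality holds throughout (13). Hence $y_2=y_1$. Since $X(y)$ is proportional to $y^{\alpha-q}$, we get $S\le CX(y_1)=CR^*$.
- If $\alpha=q$, then $X\equiv R^*/\Gamma$. By (12), $(y_0/\epsilon)^{1+q}=\Gamma^{1-\tau}$, so $\ln(1/\epsilon)\le C\Gamma$. Again $S\le CR^*$.

It remains to bound $K$ for either choice of $b$. For a $\rho$-move, put

$$\mu=\Big(\frac{\omega(t',t)}{L(t-t')^s}\Big)^p,\qquad\Lambda=\frac{b(y)}{b_0(y)} .$$

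The variation condition gives $\sum\mu\le1$ over non-overlapping moves. Since $\omega(t',t)\ge\rho y$ and $t-t'\le\Lambda w(y)/\rho$, (11) yields

$$b_0(y)\le R^*\mu\,\rho^{-p(1+s)}\Lambda^{sp}. \tag{14}$$

We claim $\Lambda\le C\rho^{-C}$. This needs proof only when $\alpha\ge q$ and $y>y_2$. If $y_2=1$, it follows from $y\le2/\rho$. If $y_2<1$, then $b_0(y)=R^*(y/y_2)^q$, and (14) with $\mu\le1$ becomes

$$(y/y_2)^{p(1-\alpha s+s/2)}\le\rho^{-p(1+s)} .$$

The exponent on the left is positive, which proves the claim.

Thus $b(y)\le CR^*\mu\,\rho^{-C}$, with constants that do not depend on $Q$. Theorem 6 therefore applies with $K=CR^*$ for a sufficiently large $Q=Q(\alpha,\beta,p)$. ∎

### 4.3 The Lower Bound

We hide a reversal in a random window, as Garivier and Moulines (2011) do for abrupt changes. We do so independently in many blocks and, in the critical case, at many scales.

*Proof of Theorem 4(b).*

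*Step 1: scales, blocks and windows.* Let $\mathcal Y=\{y_0\}$ if $\alpha<q$, and $\mathcal Y=\{y_1\}$ if $\alpha>q$. If $\alpha=q$, let $\mathcal Y$ consist of the numbers $2^jy_0\le\sqrt{y_0y_1}$ with $j\ge0$. Put $J=|\mathcal Y|$ and $r_y=R(y)J^{\tau-1}$. In the critical case $J\asymp\Gamma$, so in all cases $\sum_yr_y\asymp R^*$.

For $y\in\mathcal Y$, divide the region $[(y/2)^\alpha,y^\alpha)$ into $k_y$ equal blocks, and each block into $G_y$ equal windows, where

$$k_y=\Big\lceil\frac{r_y^2}{MNy^\alpha}\Big\rceil,\qquad G_y=\Big\lceil\frac{Ny^{1+\alpha}}{r_y}\Big\rceil .$$

By (9), the numbers being rounded are $J^{2\tau-2}(\bar y/y)^{e_1}$ and $J^{1-\tau}(y/y_0)^{e_0}$. Both are bounded below, since $\bar y/y\ge2^{J-1}$ and $y\ge y_0$. Rounding therefore changes them only by constant factors. The window length $w_y$ satisfies

$$w_y\asymp My^{\alpha-1}/r_y,\qquad Nw_y\asymp MG_y/y^2. \tag{15}$$

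In particular $Nw_y\ge c\,y_0^{-\min(2,e_0)}\ge6$ if $c_0$ is small.

*Step 2: the problems.* Choose $\gamma\in(s,1/\alpha)$ if $p<\infty$, and $\gamma=\beta$ if $p=\infty$. Define $\chi$ on $[0,1]$ by

$$\chi(z)=\operatorname{sgn}(1-6z)\,|1-6z|^\gamma\ \text{ on }[0,\tfrac13],\qquad\chi=-1\ \text{ on }[\tfrac13,\tfrac23],\qquad\chi(z)=\chi(1-z).$$

Rewards are Bernoulli. For a small constant $a\le1/4$, start from $f_1=\frac12$ and $f_i(t)=\frac12-at^{1/\alpha}$ for $i\ge2$. Independently in each block, do nothing with probability $1/2$. Otherwise pick uniformly a window $[t_0,t_0+w_y)$ and a machine $i\ge2$, and on that window set

$$f_i(t)=\tfrac12-a\,t^{1/\alpha}\chi\big((t-t_0)/w_y\big).$$

*Step 3: the variation condition.* Let $[g]$ denote the seminorm in the variation condition for a scalar function $g$. Suppose $p<\infty$ and $\kappa>s$, and put $e=(\kappa-s)p$. Since $p(1-s)\ge1$, for $0\le t'<t$ we have

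$$\frac{(t^\kappa-t'^\kappa)^p}{(t-t')^{sp}}\le C\,t^{e-1}(t-t')\le C\,(t^e-t'^e).$$

The right side telescopes, so $[t^{1/\alpha}]$ and $[\chi]$ are finite. The same is true for $p=\infty$, because $1/\alpha\ge\beta=\gamma$.

On a window, $t^{1/\alpha}$ is at most $y$ and has derivative at most $Cy/w_y$. By rescaling and the inequality $[gh]\le\|g\|_\infty[h]+\|h\|_\infty[g]$, each perturbation has seminorm at most $Ca\,y\,w_y^{-s}$. Perturbations vanish at the ends of their windows, and any increment involves at most two of them. Their $p$th powers therefore add, up to a constant factor.

For $p<\infty$, (15) and the definition of $R(y)$ give

$$\sum_yk_y\,y^pw_y^{-sp}\asymp\sum_yL^p\big(r_y/R(y)\big)^{1+\beta p}=L^p,$$

where we used $(1-\tau)(1+\beta p)=1$. For $p=\infty$, they give $y_0w_{y_0}^{-\beta}\asymp L$. The variation is thus at most $Ca(1+L)$, which is at most $L$ for small $a$.

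*Step 4: the margin condition.* We have $\Delta(t)=at^{1/\alpha}|\chi((t-t_0)/w_y)|$ on perturbed windows and $\Delta(t)=at^{1/\alpha}$ elsewhere. Since $\lambda\{|\chi|\le z\}\le z^{1/\gamma}$,

$$\lambda\{\Delta\le\delta\}\le(\delta/a)^\alpha+\sum_{y\in\mathcal Y:\ ay>\delta}y^\alpha\Big(\frac{2\delta}{ay}\Big)^{1/\gamma}\le C(\delta/a)^\alpha .$$

The last step uses $1/\gamma\ge\alpha$, with strict inequality whenever $J>1$. This determines $C_*$, with $\mathcal E$ empty.

*Step 5: the regret in one block.* Fix a block at scale $y$, and condition on the choices in all other blocks. Let $P_0$ be the law of the history when this block is unperturbed. For a pair $h=(\text{window},i)$, let $P_h$ be the law under that perturbation, and let $\#_h$ count the plays of $i$ in that window.

The middle third of a window contains at least $n_y=Nw_y/6$ rounds. By (15), we can choose a constant $0<c_1\le1/16$ with $c_1y^{-2}\le n_y/8$.

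Suppose at least half of the $G_y(M-1)$ pairs have $E_0\#_h>c_1y^{-2}$. Each such play costs at least $ay/2$ under $P_0$, so the regret in the block under $P_0$ is at least $cMG_y/y$.

Otherwise at least half of the pairs have $E_0\#_h\le c_1y^{-2}$. All expectations lie in $[\frac14,\frac34]$, and a perturbation changes them by at most $y/2$. For such a pair, the chain rule for relative entropy gives

$$\mathrm{KL}(P_0\,\|\,P_h)\le2y^2E_0\#_h\le1/8 .$$

By Pinsker's inequality, the two laws differ by at most $1/4$ in total variation. Markov's inequality gives $P_0(\#_h\ge n_y/2)\le1/4$, so $P_h(\#_h<n_y/2)\ge1/2$. Under $P_h$, machine $i$ leads by at least $ay/2$ on the middle third of the window. The regret in the block under $P_h$ is therefore at least $a\,y\,n_y/8\ge cMG_y/y$.

In either case, the regret in the block, averaged over the random construction, is at least $cMG_y/y$. Summing over blocks gives

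$$c\sum_yk_yMG_y/y\ \ge\ c\sum_yr_y\ \ge\ cR^* .$$

Some problem in the construction has regret at least this average. ∎

### 4.4 Ties and Limitations

Some restriction on the set of ties is necessary for a bound that is uniform over problems. Take $\beta=1/10$, $h=N^{-10/9}$ and $N$ large. Let $f_1=\frac12$ and

$$f_2(t)=\tfrac12+\tfrac12\sum_n\pm\,(h-|t-n/N|)_+^\beta,$$

with independent fair signs. These functions are Hölder with a bounded constant, and $\lambda\{0<|f_1-f_2|\le\delta\}\le4\delta$. Yet every policy has average regret $N^{8/9}/4$, which exceeds the rate $N^{5/6}$ for $\alpha=1$.

For $M\ge3$, our margin condition permits ties for first place only on a null set or where all machines agree. For $p=\infty$ the policy, like Sadler's, does not use $\alpha$. For $p<\infty$ the profile does use it, and we have not determined whether the same rates are attainable without this knowledge.

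## References

Besbes, O., Gur, Y., and Zeevi, A. (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Combes, R., and Proutiere, A. (2014). Unimodal bandits: regret lower bounds and optimal algorithms. arXiv:1405.5096.

Donoho, D., Johnstone, I., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics* 24.

Fiandri, M., Metelli, A. M., and Trovò, F. (2024). Sliding-window Thompson sampling for non-stationary settings. arXiv:2409.05181.

Garivier, A., and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Jia, S., Xie, Q., Kallus, N., and Frazier, P. (2023). Smooth non-stationary bandits. arXiv:2301.12366.

Krishnamurthy, R., and Gopalan, A. (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

Lai, T. L., and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

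Perchet, V., and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Rigollet, P., and Zeevi, A. (2010). Nonparametric bandits with covariates. arXiv:1003.1630.

Sadler, E. (2009). *High Frequency Sampling in Bandit Problems with Dynamically Changing Reward Distributions*.

Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR* 15.

Suk, J. (2024). Adaptive smooth non-stationary bandits. arXiv:2407.08654.

Suk, J., and Kpotufe, S. (2022). Tracking most significant arm switches in bandits. *COLT*.

Wei, C.-Y., and Luo, H. (2018). More adaptive algorithms for adversarial bandits. *COLT*.

Zimmert, J., and Marinov, T. (2024). Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480.

Zimmert, J., and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.
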